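# The Limits of Multi-Way Model-Preserving Sensitivity Analysis in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariances of a fitted Gaussian model are never known exactly, and a user often wants to change several of them at once. A model-preserving sensitivity analysis then adjusts the remaining covariances so that the graph stays valid. Here we study how many covariances the user can prescribe when any adjustment at all is allowed. Let $k$ be the smallest size of a conditioning set among the conditional independences of the model. In every Gaussian Bayesian network any $k(k+5)/2$ entries can be varied independently, near almost every covariance matrix, and this number is exact. For undirected models the quadratic law fails, and the worst case is of order $k^{3/2}$. We construct models with a constraint on about $(2k)^{3/2}$ entries, far fewer than any of their conditional independences involves. Using the rigidity theory of graphs, we prove that any $\frac23k^{3/2}$ entries can always be varied. We also show that $k\ge r(r-1)$ is the exact threshold for varying any $r$ full rows in every undirected model.

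## 1. Introduction

A statistical model is rarely trusted until its conclusions have survived reasonable changes to its inputs. For Gaussian graphical models the natural inputs are the entries of the covariance matrix. A classical sensitivity analysis perturbs some of them and measures how far the distribution moves (Gómez-Villegas et al., 2007). The perturbed matrix usually violates the conditional independences of the graph.

Görgen and Leonelli (2020) proposed to repair this by *covariation*: further entries are multiplied by suitable factors so that the matrix stays in the model. They handle *multi-way* variations, in which several entries change, by composing one-way covariations. The composition preserves the model, but the covariation for one entry may overwrite the value chosen for another. Leonelli (2026) has since characterized all multipliers that preserve a conditional independence, and those that preserve a decomposable model. By the first characterization, four suitably chosen entries already cannot receive independent factors.

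This leaves open how much of the limitation is due to the method and how much to the model. To separate the two, we let the covariation depend in any way on the covariance matrix and on the requested variation. We then ask how many entries the user can prescribe, wherever in the matrix they lie. Equivalently, we ask for the polynomial constraint of the model that involves the fewest covariances.

Much is known about these constraints. In an undirected model there is none among the variances and the covariances along edges (Dempster, 1972). The vanishing minors are described by trek separation, and for undirected graphs they all come from conditional independences (Sullivant et al., 2010). Other constraints exist (Sturmfels and Uhler, 2010), and Drton et al. (2020) express many constraints of mixed graphs as nested determinants. We know of no earlier sharp bound on the number of covariances in an arbitrary constraint.

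The natural guess is that a conditional independence is always the sparsest constraint. Below we prove this for all Bayesian networks. We disprove it for undirected graphs by a factor of order $\sqrt{k}$, and we show that it never fails by a larger order.

The last step uses a theorem of Villányi (2023) on the rigidity of highly connected graphs. Rigidity theory has been applied to Gaussian graphical models before, to decide when maximum likelihood estimates exist (Gross and Sullivant, 2018; Bernstein et al., 2024). We take from that work the view of stress matrices as singular concentration matrices.

## 2. Gaussian Graphical Models and Their Constraints

We first fix notation for the two classes of models and then recall the results from rigidity theory that we need.

### 2.1 Undirected Models and Bayesian Networks

Let $Y$ be a centred Gaussian vector indexed by $[n]=\{1,\dots,n\}$ with covariance matrix $\Sigma=(\sigma_{ij})$. Our models consist of positive definite matrices, so that densities exist.

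For an undirected graph $G$ on $[n]$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. The *undirected model* of $G$ is
$$\mathcal M_G=\{K^{-1}: K\in\mathcal L_G\text{ positive definite}\}.$$
The graph is *$k$-connected* if it has more than $k$ vertices and cannot be disconnected by deleting fewer than $k$ of them. Every non-empty graph is $0$-connected.

For a directed acyclic graph with parent sets $\operatorname{pa}(i)\subseteq[i-1]$, the *Gaussian Bayesian network* (BN) is the set of covariance matrices of the vectors
$$Y_i=\sum_{j\in\operatorname{pa}(i)}\beta_{ji}Y_j+\sqrt{\tau_i}\,\varepsilon_i,\qquad \beta_{ji}\in\mathbb R,\quad \tau_i>0,$$
where the $\varepsilon_i$ are independent standard normal variables. Both kinds of model are images of an open set of parameters under a rational map.

### 2.2 Constraints and Conditional Independence

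A *constraint* of a model $\mathcal M$ is a non-zero polynomial in the entries $\sigma_{ij}$, $i\le j$, that vanishes on $\mathcal M$. The statement $i\perp\!\!\!\perp j\mid C$ holds throughout $\mathcal M$ exactly when $\det\Sigma_{\{i\}\cup C,\{j\}\cup C}$ is a constraint (Drton et al., 2009). If $|C|=k$, the number of distinct entries in this minor is
$$\binom{k+1}{2}+2k+1=\frac{k(k+5)}2+1. \tag{1}$$

For a graph that is not complete, the *order* of the model is the smallest $|C|$ in a statement that holds throughout it. In an undirected model these statements are the separations of the graph (Lauritzen, 1996; Sullivant et al., 2010). The order is therefore the largest $k$ for which the graph is $k$-connected.

**Example 1.** The *prism* $P_k$, $k\ge2$, consists of two cliques $\{1,\dots,k\}$ and $\{1',\dots,k'\}$ joined by the edges $11',\dots,kk'$. Deleting fewer than $k$ vertices leaves one of these edges intact, so $P_k$ is $k$-connected. Every vertex has degree $k$, so the model has order exactly $k$.

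### 2.3 Rigidity

A real matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. Generic matrices are dense. A polynomial with rational coefficients that is non-zero at some matrix is non-zero at every generic one.

A graph is *globally rigid* in $\mathbb R^d$ if a generic placement of its vertices in $\mathbb R^d$ is determined, up to congruence, by its edge lengths. We use this notion only to combine the following two results.

**Lemma 1.** *Let $d\ge1$.*

*(a) (Villányi, 2023, Theorem 1.2) Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$.*

*(b) (Gortler et al., 2010) Let $G$ have $n\ge d+2$ vertices and be globally rigid in $\mathbb R^d$, and let $P\in\mathbb R^{n\times d}$ be generic. Then some $\Lambda\in\mathcal L_G$ of rank $n-d-1$ satisfies $\Lambda\mathbf 1=0$ and $\Lambda P=0$.*

The matrix $\Lambda$ is known as an equilibrium stress matrix.

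## 3. Multi-Way Sensitivity Analysis

We now recall why the existing schemes are limited and define the quantity that limits every scheme.

### 3.1 Fixed Covariation Matrices

Görgen and Leonelli (2020) replace $\Sigma$ by the entrywise product $\tilde\Delta\circ\Delta\circ\Sigma$. Here $\Delta$ contains the user's factors, and the covariation matrix $\tilde\Delta$ does not depend on $\Sigma$.

By Theorem 1 of Leonelli (2026), a multiplier with non-zero entries $\delta_{ab}$ preserves $i\perp\!\!\!\perp j\mid C$, $C\neq\emptyset$, for all matrices satisfying it only if its block on $(\{i\}\cup C)\times(\{j\}\cup C)$ has rank one. For each $c\in C$ this forces
$$\delta_{ij}\delta_{cc}=\delta_{ic}\delta_{cj}.$$
Three of these four factors determine the last, however large $C$ is.

### 3.2 Arbitrary Covariations

A *position* is an unordered pair $ij$ of indices, possibly equal. It lies in row $i$ and in row $j$. Throughout, $S$ denotes a set of positions.

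**Definition 2.** A *variation* on $S$ is a vector $\delta\in\mathbb R^S$. It is *realizable* at $\Sigma\in\mathcal M$ if some $\Sigma'\in\mathcal M$ has $\sigma'_{ij}=\delta_{ij}\sigma_{ij}$ for all $ij\in S$.

When $\Sigma$ has no zero entry, this says that $\Sigma'=\tilde\Delta\circ\Delta\circ\Sigma$ for some $\tilde\Delta$ that equals one on $S$. Nothing else is required of $\tilde\Delta$. In a model of order at least one, almost every $\Sigma$ has no zero entry.

**Definition 3.** The set $S$ is *free* for $\mathcal M$ if no constraint involves only entries in $S$. For a graph that is not complete, the *capacity* $c(\mathcal M)$ is the largest $m$ such that every set of $m$ positions is free.

Free sets are the independent sets of the algebraic matroid of the model, and $c(\mathcal M)+1$ is its girth. We test freeness with the classical *Jacobian criterion*: real rational functions are algebraically independent if and only if their differentials are linearly independent at some point. The differentials are then independent at all points outside a proper algebraic subset.

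**Proposition 4.** *(a) If $S$ is free, then for almost every choice of parameters all variations on $S$ close enough to $\mathbf 1$ are realizable. The matrix $\Sigma'$ can be chosen to depend smoothly on $\delta$, with $\Sigma'=\Sigma$ at $\delta=\mathbf 1$.*

*(b) If $S$ is not free, then at every $\Sigma\in\mathcal M$ without zeros in $S$ the realizable variations lie in an algebraic hypersurface of $\mathbb R^S$.*

For (a), the Jacobian criterion shows that the map from the parameters to $(\sigma_{ij})_{ij\in S}$ is a submersion almost everywhere, so it has smooth local right inverses. For (b), substitute $\delta_{ij}\sigma_{ij}$ into a constraint on $S$. This gives a non-zero polynomial in $\delta$ that vanishes at every realizable variation.

In words, the best possible scheme can meet every small request on $c(\mathcal M)$ entries. On some set with one more entry, every scheme fails for almost every request. By (1), a model of order $k$ satisfies
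$$c(\mathcal M)\le \frac{k(k+5)}2. \tag{2}$$

## 4. Multi-Way Analysis in Gaussian Bayesian Networks

For BNs the bound (2) is always attained, whatever the size and shape of the graph.

**Theorem 5.** *Every Gaussian BN of order $k\ge1$ has capacity exactly $k(k+5)/2$.*

The proof is in Appendix A.1.

Thus no constraint of a BN involves fewer entries than its smallest conditional independence. A decomposable undirected model coincides with a BN (Lauritzen, 1996), so it has the same capacity.

## 5. Multi-Way Analysis in Undirected Models

General undirected models behave differently. We first exhibit a sparse constraint. We then prove a matching lower bound in two steps, for full rows and for arbitrary entries.

### 5.1 An Obstruction from Edge Cuts

Consider the prism $P_k$ with $k\ge3$. Let $s$ be the smallest integer with $\binom s2\ge k$, so that $3\le s\le k$. Choose ordered pairs $(x_1,y_1),\dots,(x_k,y_k)$ that form $k$ distinct two-element subsets of $[s]$, beginning with $(1,2),(2,3),\dots,(s,1)$. Define
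$$F(\Sigma)=\det\big(\sigma_{x_l e}\,\sigma_{y_l e'}-\sigma_{y_l e}\,\sigma_{x_l e'}\big)_{l,e\in[k]}. \tag{3}$$
This is a nested determinant in the sense of Drton et al. (2020), and it involves only the first $s$ rows of $\Sigma$.

**Theorem 6.** *The polynomial $F$ is a constraint of $\mathcal M_{P_k}$. Consequently*
$$c(\mathcal M_{P_k})\le 2ks-\binom s2-1<(2k)^{3/2}+2k .$$

The proof is in Appendix A.2.

The exponent $3/2$ arises as follows. By a discrete form of Green's identity, each *pair* of rows indexed by the first clique gives one linear equation for the $k$ concentrations on the cut. About $\sqrt{2k}$ rows therefore suffice to eliminate them, and each row has $2k$ entries.

### 5.2 Varying Full Rows

To exclude much sparser constraints, we show that every constraint must also hold on a simple family of singular matrices.

**Proposition 7.** *Let $r\ge1$, and let $G$ be $k$-connected with $k\ge\max\{1,r(r-1)\}$. Then every constraint of $\mathcal M_G$ vanishes at $UU^\top$ for all $U\in\mathbb R^{n\times r}$.*

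The proof is in Appendix A.3.

Call a non-empty set $T$ of positions an *$r$-core* if every row that meets $T$ contains at least $r+1$ of its positions. Constraints of low-rank matrices require such a core, by an argument that is standard in matrix completion (see Király et al., 2015). This leads to an exact threshold.

**Theorem 8.** *(a) Under the assumptions of Proposition 7, every set that contains no $r$-core is free for $\mathcal M_G$. In particular, the union of any $r$ rows is free.*

*(b) For every $r\ge2$ there is an $(r(r-1)-1)$-connected graph for which some union of $r$ rows is not free.*

The proof is in Appendix A.4. Part (b) uses the non-rigid graphs of Lovász and Yemini (1982). The prism is the two-clique version of their construction, and it also appears as an extremal example in Villányi (2023).

### 5.3 Varying Arbitrary Entries

An $r$-core can have as few as $\binom{r+2}2$ positions, so Theorem 8 alone gives a capacity of order only $k$. The next result allows us to apply it repeatedly. Write $S-v$ for the set of positions of $S$ outside row $v$.

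**Proposition 9.** *Let $G$ be $k$-connected with $k\ge1$, and suppose that row $v$ contains at most $k$ off-diagonal positions of $S$. If $S-v$ is free for $\mathcal M_{G-v}$, then $S$ is free for $\mathcal M_G$.*

The proof is in Appendix A.5.

Deleting a row of a core costs one unit of connectivity and removes more than $\sqrt k$ positions. Summing these gains gives our main lower bound. For $j\ge1$, let $r_j$ be the largest integer $r$ with $r(r-1)\le j$.

**Theorem 10.** *Every undirected model of order $k\ge1$ satisfies*
$$c(\mathcal M_G)\ \ge\ \sum_{j=1}^k(r_j+1)\ >\ \tfrac23\,k^{3/2}.$$

The proof is in Appendix A.6. Together with Theorem 6, it determines the worst case up to a constant factor.

**Corollary 11.** *For $k\ge3$, the smallest capacity of an undirected model of order $k$ lies between $\frac23k^{3/2}$ and $(2k)^{3/2}+2k$.*

## 6. Illustrations

We look at the new constraint in the smallest case and then compare the bounds numerically.

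### 6.1 The Triangular Prism

Order the vertices of $P_3$ as $1,2,3,1',2',3'$, and let
$$H=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I&H\\H&H^2+H\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}I+H&-I\\-I&H^{-1}\end{pmatrix}.$$
Then $\Sigma\in\mathcal M_{P_3}$. Whenever the upper left block is the identity, (3) reduces to
$$F=\sigma_{21'}\sigma_{32'}\sigma_{13'}-\sigma_{12'}\sigma_{23'}\sigma_{31'}.$$

Suppose a user multiplies $\sigma_{21'}$ by $\delta\neq1$ and keeps the other entries of the first three rows. Then $F=\delta-1$, so no choice of the lower right block brings the matrix back into the model.

The conditional independence minors alone do not reveal this. They have size at least four, so they all vanish on the rank-three completion of the prescribed rows. That completion is singular, and $F$ certifies that no positive definite completion lies in the model.

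### 6.2 Larger Orders

At $k=21$ the constraint (3) is already sparser than every conditional independence of the prism. Table 1 shows how the gap grows.

| Order $k$ | Every undirected model: at least | Prism $P_k$: at most | Every BN: exactly |
|---:|---:|---:|---:|
| 21 | 90 | 272 | 273 |
| 190 | 1,953 | 7,409 | 18,525 |
| 4,950 | 237,209 | 985,049 | 12,263,625 |

*Table 1: Capacities according to Theorems 10, 6 and 5.*

## 7. Discussion

Multi-way model-preserving sensitivity analysis can be taken much further than fixed multipliers allow. These already fail on four entries. Covariations that depend on the covariance matrix handle exactly $k(k+5)/2$ entries in a BN, and of the order of $k^{3/2}$ in the worst undirected model. No scheme can do better. For undirected graphs, a procedure that only restores vanishing minors can be driven to a singular matrix, as Section 6.1 shows.

The obstructions apply to variations of any size. The guarantees concern small variations at almost every covariance matrix, and they do not bound the divergence caused by the covariation.

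We have not determined the leading constant in Corollary 11, where the two bounds differ asymptotically by a factor of $3\sqrt2$. It would be interesting to know whether the prism is asymptotically the worst case.

## References

D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran. Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability*, 34, 2024.

A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

M. Drton, E. Robeva and L. Weihs. Nested covariance determinants and restricted trek separation in Gaussian graphical models. *Bernoulli*, 26, 2020.

M. Drton, B. Sturmfels and S. Sullivant. *Lectures on Algebraic Statistics*. Birkhäuser, 2009.

M. A. Gómez-Villegas, P. Main and R. Susi. Sensitivity analysis in Gaussian Bayesian networks using a divergence measure. *Communications in Statistics: Theory and Methods*, 36, 2007.

C. Görgen and M. Leonelli. Model-preserving sensitivity analysis for families of Gaussian distributions. *Journal of Machine Learning Research*, 21, 2020. arXiv:1809.10794.

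S. J. Gortler, A. D. Healy and D. P. Thurston. Characterizing generic global rigidity. *American Journal of Mathematics*, 132, 2010.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24, 2018.

F. J. Király, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 16, 2015.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

M. Leonelli. Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982, 2026.

L. Lovász and Y. Yemini. On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods*, 3, 1982.

B. Sturmfels and C. Uhler. Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. *Annals of the Institute of Statistical Mathematics*, 62, 2010.

S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

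S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028, 2023.

## Appendix A. Proofs

We write $u_a$ for row $a$ of a matrix $U$, viewed as a column vector. Two facts are used more than once.

First, a linear combination of the entries in $S$ has the form $\operatorname{tr}(\Omega\Sigma)$, with $\Omega$ symmetric and supported on $S$. The gradient of $\operatorname{tr}(\Omega UU^\top)$ with respect to $U$ is $2\Omega U$.

Second, let $U\in\mathbb R^{n\times r}$ be generic with $n\ge r$. Any $r$ of its rows are linearly independent, and so
$$\Omega U=0\quad\Longrightarrow\quad\text{every non-zero row of }\Omega\text{ has at least }r+1\text{ non-zero entries.} \tag{4}$$

### A.1 Proof of Theorem 5

In view of (2), it suffices to show that a set $S$ that is not free has $|S|>k(k+5)/2$.

*A family inside the model.* Every vertex $i$ has at least $\min\{i-1,k\}$ parents. Otherwise some $j<i$ is not a parent, and $i\perp\!\!\!\perp j\mid\operatorname{pa}(i)$ has a conditioning set smaller than $k$. In particular, the first $k$ vertices are pairwise adjacent and can have any positive definite covariance matrix. For each $i>k$, fix a set $Q_i$ of exactly $k$ parents.

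Let $U\in\mathbb R^{n\times k}$ have any $k$ rows linearly independent. For $i>k$ write $u_i=\sum_{j\in Q_i}\beta_{ji}u_j$. The coefficients are rational functions of $U$. Take a standard normal vector $\xi\in\mathbb R^k$, independent of the $\varepsilon_i$, and put
$$Y_i=u_i^\top\xi\quad(i\le k),\qquad Y_i=\sum_{j\in Q_i}\beta_{ji}Y_j+\sqrt{\tau_i}\,\varepsilon_i\quad(i>k).$$
By induction on $i$ we have $Y=U\xi+\sum_{v>k}\sqrt{\tau_v}\,\varepsilon_v\,p_v$. Here $p_v\in\mathbb R^n$ is rational in $U$, its entry $v$ is one, and its earlier entries are zero. For positive $\tau$, the model therefore contains
$$\psi(U,\tau)=UU^\top+\sum_{v>k}\tau_v\,p_vp_v^\top .$$

Since $S$ is not free, the rational functions $\psi_{ij}$, $ij\in S$, are algebraically dependent. Their differentials are thus linearly dependent wherever they are defined. Evaluating at a generic $U$ and $\tau=0$, we obtain a symmetric $\Omega\ne0$, supported on $S$, with
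$$\Omega U=0,\qquad p_v^\top\Omega\,p_v=0\quad(v>k).$$

*The shape of $\Omega$.* Let $A$ index the non-zero rows of $\Omega$, and let $m=|A|$. By (4), each of these rows has at least $k+1$ non-zero entries, all in columns from $A$. Hence $v=\max A$ exceeds $k$. The restriction of $p_v$ to $A$ is a unit vector, so $\Omega_{vv}=p_v^\top\Omega p_v=0$. Row $v$ now shows that $m\ge k+2$.

Let the columns of $Z\in\mathbb R^{m\times(m-k)}$ be a basis of $\ker U_A^\top$, where $U_A$ consists of the rows of $U$ in $A$. The columns of $\Omega_{A,A}$ lie in this kernel. So there is a symmetric $M\neq0$ with
$$\Omega_{ab}=z_a^\top Mz_b\qquad(a,b\in A).$$

We may take $Z$ generic. Indeed, split $U_A$ into its first $k$ rows $U_1$ and the rest $U_2$. The matrix $X=-U_1^{-\top}U_2^\top$ is generic, because $(U_1,X)$ and $U_A$ determine each other rationally. Choose a square matrix $W$ whose entries are algebraically independent over $\mathbb Q(X)$. Then $Z=\binom{XW}{W}$ is a basis of the kernel, and it is generic because $(X,W)$ and $Z$ determine each other rationally.

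*Counting.* Let $N\le|S|$ be the number of positions at which $\Omega$ is non-zero, and let $\ell$ of them be diagonal. Counting by rows gives
$$2N\ge m(k+1)+\ell .$$
We show that $2N>k^2+5k$ in each of three cases.

- If $m\ge k+4$, then $2N\ge k^2+5k+4$.
- If $m=k+3$, the $z_a$ lie in $\mathbb R^3$. A non-zero quadratic form cannot vanish at six generic vectors of $\mathbb R^3$, so $\ell\ge m-5$. Hence $2N\ge(k+3)(k+1)+k-2=k^2+5k+1$.
- If $m=k+2$, each row of $\Omega_{A,A}$ has at most one zero, so distinct zero positions have disjoint index sets. Suppose there were three of them. The corresponding matrices $z_az_b^\top+z_bz_a^\top$ span the symmetric $2\times2$ matrices when $z_a=z_b$ is set to $(1,0)$, $(0,1)$ and $(1,1)$ respectively. They therefore span for generic $Z$, which forces $M=0$. So there are at most two zero positions, and $2N\ge2\binom{k+3}2-4=k^2+5k+2$. $\square$

### A.2 Proof of Theorem 6

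Let $\Sigma\in\mathcal M_{P_k}$ and $K=\Sigma^{-1}$, and write $R=\{1',\dots,k'\}$. For $x,y\in[k]$ and $b\in R$ we have $(K\Sigma)_{bx}=(K\Sigma)_{by}=0$. Hence
$$0=\sum_{b\in R}\big(\sigma_{yb}(K\Sigma)_{bx}-\sigma_{xb}(K\Sigma)_{by}\big)=\sum_{b\in R}\sum_aK_{ab}\,(\sigma_{xa}\sigma_{yb}-\sigma_{ya}\sigma_{xb}).$$
The summand is antisymmetric in $a$ and $b$, so the terms with $a\in R$ cancel. For $a\notin R$, the entry $K_{ab}$ vanishes unless $b=a'$. This leaves
$$\sum_{e=1}^kK_{ee'}\,(\sigma_{xe}\sigma_{ye'}-\sigma_{ye}\sigma_{xe'})=0 .$$
So $(K_{ee'})_{e\in[k]}$ lies in the kernel of the matrix in (3). This vector is non-zero on a dense subset of the model, and by continuity $F$ vanishes on the whole model.

To see that $F$ is not the zero polynomial, define $U\in\mathbb R^{2k\times s}$ as follows. Let $u_e$ be the $x_e$-th unit vector and $u_{e'}$ the $y_e$-th unit vector. Since $x_e=e$ for $e\le s$, the first $s$ rows of $U$ form the identity. At $\Sigma=UU^\top$ we thus have $\sigma_{xa}=(u_a)_x$ for all $x\in[s]$. The sets $\{x_l,y_l\}$ are distinct, so the matrix in (3) is the identity and $F=1$.

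The first $s$ rows contain $2ks-\binom s2$ positions, which gives the first inequality. The minimality of $s$ gives $(s-1)(s-2)\le2k-2$, and hence $s<\sqrt{2k}+\frac32$. The second inequality follows from this and $\binom s2\ge k$. $\square$

### A.3 Proof of Proposition 7

Let $f$ be a constraint. The rational function $K\mapsto f(K^{-1})$ vanishes on an open subset of $\mathcal L_G$. It therefore vanishes at every invertible $K\in\mathcal L_G$, whether positive definite or not. By continuity, it suffices to show that for generic $U$ the matrix $UU^\top$ is a limit of such inverses.

*A matrix with prescribed kernel.* Let $D$ be the diagonal matrix formed from the first column of $U$. Then $D^{-1}U=(\mathbf 1\ \ P)$, with $P\in\mathbb R^{n\times(r-1)}$ generic. We claim that some $\Lambda\in\mathcal L_G$ of rank $n-r$ satisfies $\Lambda D^{-1}U=0$. For $r=1$, take the Laplacian of the connected graph $G$. For $r\ge2$ we have $n\ge r(r-1)+1\ge r+1$, so Lemma 1 applies with $d=r-1$. Thus $K_0=D^{-1}\Lambda D^{-1}$ lies in $\mathcal L_G$, has rank $n-r$ and satisfies $K_0U=0$.

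*A normalization.* We have $n\ge r(r-1)+1\ge\binom{r+1}2$, and the symmetric $r\times r$ matrices have a basis consisting of matrices $uu^\top$. For generic $U$, the matrices $u_au_a^\top$ therefore span this space. So some diagonal matrix $K_1\in\mathcal L_G$ satisfies $U^\top K_1U=I$.

*The limit.* Extend $U$ to an invertible matrix $Q=(U\ \ W)$. Then
$$Q^\top(K_1+tK_0)\,Q=\begin{pmatrix}I&U^\top K_1W\\ W^\top K_1U&W^\top K_1W+t\,W^\top K_0W\end{pmatrix}.$$
The block $W^\top K_0W$ is invertible, because it is the only non-zero block of $Q^\top K_0Q$, which has rank $n-r$. As $t\to\infty$, the Schur complement of the block $I$ becomes invertible and its inverse tends to zero. The inverse of the displayed matrix therefore tends to $\operatorname{diag}(I,0)$. Hence
$$(K_1+tK_0)^{-1}\longrightarrow Q\operatorname{diag}(I,0)\,Q^\top=UU^\top.\qquad\square$$

### A.4 Proof of Theorem 8

(a) Suppose $S$ is not free. By Proposition 7, the polynomials $(UU^\top)_{ij}$, $ij\in S$, are algebraically dependent. Their differentials at a generic $U$ are then linearly dependent, so some symmetric $\Omega\neq0$ supported on $S$ satisfies $\Omega U=0$. By (4), the support of $\Omega$ is an $r$-core.

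Now let $S$ be the union of the rows in a set $B$ of size $r$. A row outside $B$ contains only $r$ positions of $S$, so it cannot meet an $r$-core inside $S$. Such a core would then lie in $B\times B$, whose rows also have only $r$ positions. Hence $S$ contains no $r$-core.

(b) For $r=2$, take the path $1-2-3$. The constraint $\sigma_{12}\sigma_{23}-\sigma_{13}\sigma_{22}$ lies in the first two rows.

For $r\ge3$, put $k=r(r-1)-1$, so that $k\ge r$ and $k>\binom r2$. Start from the complete bipartite graph with $k$ vertices on each side. Replace each vertex by a clique of size $k$, and attach its $k$ edges to distinct vertices of that clique. The resulting graph $G$ has $n=2k^2$ vertices.

Deleting fewer than $k$ vertices empties no clique and destroys fewer than $k$ of the original edges. The bipartite graph remains connected after losing these edges, so $G$ is $k$-connected.

Let $B$ be any set of $r$ vertices, and put $U=(K^{-1})_{[n],B}$. The differential of $K\mapsto U$ is $\dot K\mapsto-K^{-1}\dot KU$. For each of the $2k$ cliques, the symmetric matrices $\dot K$ supported on it with $\dot KU=0$ form a space of dimension at least $\binom{k-r+1}2$. These spaces have disjoint supports, and $\dim\mathcal L_G=2k\binom{k+1}2+k^2$. The rank of the differential is therefore at most
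$$2k\left[\binom{k+1}2-\binom{k-r+1}2\right]+k^2=2k\left[kr-\binom r2\right]+k^2=nr-k .$$
The rows in $B$ contain $nr-\binom r2>nr-k$ positions, so their union is not free. $\square$

### A.5 Proof of Proposition 9

Let $A=\{a\ne v: av\in S\}$, and let $\Gamma$ be the set of neighbours of $v$ in $G$. Listing $v$ last, write the elements of $\mathcal L_G$ as
$$K=\begin{pmatrix}K'&-\beta\\-\beta^\top&\gamma\end{pmatrix},$$
with $K'\in\mathcal L_{G-v}$ and $\beta$ supported on $\Gamma$. Take $K'$ positive definite, $\beta=0$ and $\gamma=1$, and put $\Sigma'=(K')^{-1}$. At this point the differential of $K\mapsto K^{-1}$ is
$$(\dot K',\dot\beta,\dot\gamma)\longmapsto\begin{pmatrix}-\Sigma'\dot K'\Sigma'&\Sigma'\dot\beta\\ \dot\beta^\top\Sigma'&-\dot\gamma\end{pmatrix}.$$
The three distinct blocks depend on separate parameters. The differentials of the entries in $S$ are therefore independent provided that

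1. the differentials of the entries of $\Sigma'$ in $S-v$ are independent at $K'$;
2. the submatrix $\Sigma'_{A,\Gamma}$ has rank $|A|$.

Each condition, if it holds for one $K'$, holds outside a proper algebraic subset of $\mathcal L_{G-v}$. It thus suffices to satisfy them separately. The first can be satisfied because $S-v$ is free.

For the second we use $|A|\le k$. By the fan version of Menger's theorem, $G$ contains paths from $v$ to each vertex of $A$ that pairwise share only $v$. Removing $v$ leaves disjoint paths in $G-v$, possibly of length zero, that join each $a\in A$ to a vertex $g_a\in\Gamma$.

Let $E$ be the adjacency matrix of the union of these paths, and take $K'=I-\frac13E$. This matrix is positive definite and lies in $\mathcal L_{G-v}$. Its inverse $\sum_{j\ge0}3^{-j}E^j$ is positive between vertices of the same path and zero between vertices of different paths. So $(\sigma'_{a\,g_b})_{a,b\in A}$ is diagonal and invertible, which gives the second condition. By the Jacobian criterion, $S$ is free. $\square$

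### A.6 Proof of Theorem 10

Put $h(k)=1+\sum_{j=1}^k(r_j+1)$. We prove by induction on $k$ that if $G$ is $k$-connected and $S$ is not free for $\mathcal M_G$, then $|S|\ge h(k)$. For $k=0$ this holds because the empty set is free.

Let $k\ge1$ and $r=r_k$. By Theorem 8(a), the set $S$ contains an $r$-core $T$. At least $r+1$ rows meet $T$, and each contains at least $r+1$ positions of $S$.

Suppose first that one of these rows, say row $v$, contains at most $k$ off-diagonal positions of $S$. By Proposition 9, the set $S-v$ is not free for the $(k-1)$-connected graph $G-v$. Hence
$$|S|\ge|S-v|+r+1\ge h(k-1)+r+1=h(k).$$

Otherwise, there are $r+1$ rows that each contain at least $k+1$ off-diagonal positions of $S$. Two rows share at most one position, so
$$|S|\ge(r+1)(k+1)-\binom{r+1}2 .$$
The sequence $r_1,\dots,r_k$ is bounded by $r$. It takes every value $q\in[r]$, since $r_1=1$ and $r_{q(q-1)}=q$ for $q\ge2$. Therefore
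$$(r+1)(k+1)-h(k)=r+\sum_{j=1}^k(r-r_j)\ge r+\binom r2=\binom{r+1}2,$$
and again $|S|\ge h(k)$. This completes the induction and shows that $c(\mathcal M_G)\ge h(k)-1$.

Finally, the maximality of $r_j$ gives $r_j(r_j+1)>j$, so $r_j+1>\sqrt j$. Hence
$$h(k)-1>\sum_{j=1}^k\sqrt j\ge\int_0^k\sqrt x\,dx=\tfrac23\,k^{3/2}.\qquad\square$$
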